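# Unpooling graphs: a sharp threshold for the number of groups that one covariance matrix determines

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many sparse Gaussian graphical models can be recovered from a single weighted sum of their covariance matrices. For expander graphs on $p$ nodes with bounded codegrees and sufficiently large average degrees $d_1,\dots,d_K$, there is an all-or-nothing transition at $d_1+\dots+d_K=p$. Below it, the pooled matrix generically determines the number of groups, every graph and every partial correlation, through its sparsest decomposition. Above it, no edge weight of any group is identifiable, even locally and with all graphs known. The threshold is the same for identical and for unrelated graphs, and $K$ may be proportional to $p$. A rank criterion for arbitrary connected graphs and a sign consistent estimator are also given.

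**Keywords:** Pooled covariance, Gaussian graphical models, Identifiability, Phase transition

## 1 Introduction

A Gaussian graphical model attaches to $Y\sim N(0,\Sigma)$ the graph on $\{1,\dots,p\}$ in which $a$ and $b$ are joined when $(\Sigma^{-1})_{ab}\neq0$. With data from several groups, one can estimate the graphs jointly (Guo et al., 2011; Danaher et al., 2014) or estimate their differences (Zhao et al., 2014).

Pircalabelu (2022) takes another route, adding the optimality conditions of similar groups and subtracting those of a dissimilar one. In equations (4) and (5) of that paper, the sample covariances enter only through $S^{(1)}+S^{(2)}$ or $S^{(1)}+S^{(2)}-S^{(3)}$. These equations are judged to have too many unknowns to yield the graphs of the groups. A single contrast of pooled matrices, the WB-graph, is estimated instead, and tracing its edges back to groups is left open.

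How much does pooling actually destroy? The question also arises when only an aggregated covariance matrix is released. It is unavoidable when the signal is a sum of independent centred Gaussian sources, since the pooled covariance then describes the entire distribution.

A symmetric matrix has about $p^2/2$ free entries, and a model of average degree $d$ has about $pd/2$ parameters. No method can therefore separate many more than $p/d$ such models. We show that this bound is asymptotically attained on a broad class of graphs, although the graphs and their number are unknown. For sparse random graphs the answer is simple: pooling is reversible when the edge densities sum to less than one, and irreversible when they sum to more than one. Similarity within or between groups does not move the threshold.

## 2 Proposed procedure

Let group $k=1,\dots,K$ have covariance $\Sigma^{(k)}$, graph $G_k$ with edge set $E_k$, and sample covariance $S^{(k)}$. For non-zero weights $w_k$ of either sign, put
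$$\Gamma=\sum_k w_k\Sigma^{(k)},\qquad S=\sum_k w_kS^{(k)}.$$
A weight cannot be separated from the scale of its group, so we work with $\Sigma_k=w_k\Sigma^{(k)}$ and $\Theta_k=\Sigma_k^{-1}$. The matrix $\Theta_k$ gives the graph, the partial correlations and the sign of $w_k$.

Let $\mathbb S$ be the space of symmetric $p\times p$ matrices. Let $\mathcal L(G)$ be the space of symmetric matrices supported on the diagonal and the edges of $G$. Then
$$\Gamma=\phi(\theta):=\sum_{k=1}^K\Theta_k^{-1},\qquad \theta=(\Theta_1,\dots,\Theta_K)\in\prod_k\mathcal L(G_k),\tag{1}$$
and the parameter space has dimension $\nu=\sum_k(p+|E_k|)$. A statement is *generic* if it holds outside the zero set of a non-zero polynomial in $\theta$. For any fixed weights, it then holds for almost all positive definite precision matrices on the given graphs.

A *decomposition* of $\Gamma$ is any finite list of invertible real symmetric matrices $\Omega_1,\dots,\Omega_{K'}$ with $\sum_l\Omega_l^{-1}=\Gamma$. The *size* of a list is
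$$\sum_l\big(p+\#\{a<b:\Omega_{l,ab}\ne0\}\big).$$
Parsimony is needed to single out a decomposition, as the identity $\Theta^{-1}=(\Theta+I)^{-1}+(\Theta+\Theta^2)^{-1}$ shows. For a fixed large $\kappa$ we therefore propose
$$\min_{K',\,\Omega_1,\dots,\Omega_{K'}}\ \text{size}\quad\text{s.t.}\quad\Big\|S-\sum_l\Omega_l^{-1}\Big\|_\infty\le\lambda_n,\quad \|\Omega_l\|_{\rm op},\ \|\Omega_l^{-1}\|_{\rm op}\le\kappa,\tag{2}$$
where $\|\cdot\|_\infty$ is the largest absolute entry.

Counting parameters does not settle whether (2) has a unique target. If $v$ is a leaf of two of the graphs, a small multiple of $e_ve_v^{\mathsf T}$ can be moved from one covariance to the other without changing either graph.

Several earlier works treat related decompositions. Janzamin and Anandkumar (2014), the closest, separate one matrix with sparse inverse from one sparse matrix. Chandrasekaran et al. (2012) separate one sparse precision matrix from a low rank term. Xie et al. (2016) add two graphical layers and identify them from cross-covariances between categories. Anandkumar et al. (2012) learn mixtures of discrete graphical models from higher order information. None of these asks how many graphs one covariance matrix can carry.

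The nearest analogues of our theorem are generic identification of factor models below the Ledermann bound (Bekker and ten Berge, 1997) and the dimension theorem of Alexander and Hirschowitz (1995). Passing from a rank condition with slack to global uniqueness has precedents in Tanigawa (2015), for rigid frameworks, and in Massarenti and Mella (2022), for copies of one known variety. Comparing dimensions to recover an unknown graph appears in Gortler et al. (2019) and Asiaee et al. (2026). Our use of diagonal scalings to separate summands is in the spirit of Draisma (2008).

## 3 Computational aspects

Problem (2) is combinatorial, and we do not claim a fast algorithm for it. Uniqueness of its target can, however, be certified by linear algebra. The derivative of (1) is
$$D\phi(\theta):(M_k)_k\mapsto-\sum_k\Sigma_kM_k\Sigma_k,\qquad M_k\in\mathcal L(G_k).$$
Its image is $T=\sum_kT_k$, where $T_k=\Sigma_k\mathcal L(G_k)\Sigma_k$.

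Let $\phi_{-i}$ be $\phi$ with row and column $i$ deleted. Rescaling variable $i$ in any one group leaves $\phi_{-i}$ unchanged, so $D\phi_{-i}$ has rank at most $\nu-K$.

**Proposition 1.** *Let $G_1,\dots,G_K$ be connected graphs on $p\ge2$ nodes. Suppose that for each $i$ the rank of $D\phi_{-i}$ equals $\nu-K$ at some point. Then, for generic $\theta$, the derivative $D\phi(\theta)$ is injective and $\theta$ is, up to order, the only decomposition of $\phi(\theta)$ of size at most $\nu$.*

Thus $p$ rank computations exclude all competing graphs and all competing numbers of groups. The proof is in Appendix I.

## 4 Properties

Let $d_k$ be the average degree of $G_k$, and let $\ell\le K$ be the number of distinct graphs among $G_1,\dots,G_K$. We use three conditions, each required for every $k$.

**C1** (expansion). All degrees of $G_k$ lie in $[(1-\eta)d_k,(1+\eta)d_k]$, and its adjacency matrix is within $\eta d_k$ of $(d_k/p)\mathbf 1\mathbf 1^{\mathsf T}$ in operator norm.

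**C2** (codegree). Two distinct nodes have at most $\mu$ common neighbours in $G_k$.

**C3** (degree). $d_k\ge\eta^{-1}\log(2\ell)$.

Nothing is assumed about how the edge sets overlap. For example, all groups may share one non-bipartite Ramanujan graph of large constant degree and girth at least five (Lubotzky et al., 1988).

**Theorem 1.** *For every $\varepsilon\in(0,1)$ and integer $\mu\ge1$ there are $\eta>0$ and $p_0$ such that the following holds under C1–C3, for $p\ge p_0$ and generic $\theta$.*

*(i) If $\sum_kd_k\le(1-\varepsilon)p$, then $D\phi(\theta)$ is injective and $\theta$ is, up to order, the only decomposition of $\Gamma$ of size at most $\nu$.*

*(ii) If $\sum_kd_k\ge(1+\varepsilon)p$, then $\sum_{l\ne k}T_l=\mathbb S$ for every $k$. Consequently, any sufficiently small symmetric perturbation of $\Theta_k$ can be offset exactly by small changes of the other groups on their own graphs, leaving $\Gamma$ unchanged.*

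In case (i), the pooled matrix determines $K$, all the graphs, all partial correlations, and the side of the within/between contrast on which each group lies. In case (ii), the pooled matrices fill an open set, so they satisfy no polynomial constraint, and no free entry of any $\Theta_k$ is locally identifiable. For graphs of constant degree $d$, the transition occurs at $K=(1\pm\varepsilon)p/d$. The proof and its lemmas are in Appendix II.

**Corollary 1.** *Fix $\varepsilon\in(0,1)$ and $\gamma>0$. Let $G_1,\dots,G_K$ have any joint distribution under which $G_k$ is marginally an Erdős–Rényi graph with edge probability $q_k$, where*
$$c_0\,p^{-1}\log p\le q_k\le p^{-1/2-\gamma}$$
*and $c_0=c_0(\varepsilon,\gamma)$ is large. With probability tending to one as $p\to\infty$, the conclusion of (i) holds if $\sum_kq_k\le1-\varepsilon$, and that of (ii) holds if $\sum_kq_k\ge1+\varepsilon$.*

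This covers identical graphs, independent graphs, and classes of similar graphs that differ from one another.

**Proposition 2.** *Let $\theta$ be generic in the setting of Proposition 1 or Theorem 1(i), and let it satisfy the $\kappa$-bounds in (2). There are $\lambda_0,c_1>0$, depending on $\theta$ and $\kappa$, with the following property. If $\|S-\Gamma\|_\infty\le\lambda_n\le\lambda_0$, then every solution of (2) has $K$ terms and, after reordering,*
$$\max_k\|\hat\Theta_k-\Theta_k\|_\infty\le c_1\lambda_n,\qquad \operatorname{sgn}\hat\Theta_{k,ab}=\operatorname{sgn}\Theta_{k,ab}\quad\text{for all }k,a,b.$$

For a fixed model, $\|S-\Gamma\|_\infty=O_P(n^{-1/2})$, where $n$ is the smallest group size. Any $\lambda_n\to0$ with $\sqrt n\lambda_n\to\infty$ therefore recovers all signed graphs with probability tending to one.

## 5 Discussion

On the graphs considered here, pooling generically loses nothing about the population networks until the parameters nearly outnumber the entries of the matrix. Just beyond that point, every group can be perturbed freely. Below the threshold, each edge can be attributed to its groups from the pooled matrix alone, up to the labelling of the groups.

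These are identifiability results. The constants in Proposition 2 are not uniform in $\theta$ or $p$, so we obtain no high-dimensional sample size bound. Conditions C1 and C2 exclude strongly clustered graphs, for which Proposition 1 must be checked case by case. The statistical and computational cost of unpooling near the threshold remains open.

## Appendix I

Two facts are used throughout. First, a lower bound on the rank of a matrix of rational functions holds generically once it holds at one point, or for a limit of its values with rescaled columns. Second, if $\Sigma^{-1}\in\mathcal L(G)$ and $\Lambda$ is diagonal and invertible, then $(\Lambda\Sigma\Lambda)^{-1}\in\mathcal L(G)$.

If $G$ is connected with Laplacian $L$, then
$$(tL+I/p)^{-1}\to\mathbf 1\mathbf 1^{\mathsf T}\qquad(t\to\infty).\tag{3}$$
Hence a generic $\Sigma$ has no zero entry. By diagonal scaling, any one of its columns can be made proportional to any vector without zero entries.

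### Proof of Proposition 1

*Step 1: generic properties.* Put $v_{k,i}=e_ie_i^{\mathsf T}\Sigma_k+\Sigma_ke_ie_i^{\mathsf T}\in T_k$. This is the velocity obtained by rescaling variable $i$ in group $k$. Generically, the kernel of $D\phi_{-i}$ is spanned by these $K$ rescalings.

Since $K(2p-2)\le\nu-K\le p(p-1)/2$, we have $K<p$. Thus $\Sigma_1e_i,\dots,\Sigma_Ke_i,e_j$ are generically independent for all $i,j$. It follows that, generically, $D\phi$ is injective and:

- (a) every element of $T$ supported on row and column $i$ is a combination of $v_{1,i},\dots,v_{K,i}$;
- (b) $e_ie_j^{\mathsf T}+e_je_i^{\mathsf T}\notin T$ for all $i,j$;
- (c) no $\Sigma_{k,ij}$ vanishes, and for $i\neq j$ the $K$ numbers $\rho_{k,ij}=\Sigma_{k,ij}^2/(\Sigma_{k,ii}\Sigma_{k,jj})$ are distinct.

The last assertion holds because the $\rho_{k,ij}$ are non-constant functions of separate parameters.

*Step 2: smooth rivals.* Call a *rival* a $C^2$ map $\omega=(\Omega_l)_{l\le K'}$ from a non-empty open set of generic parameters into some $\prod_l\mathcal L(G'_l)$ of dimension $\nu'\le\nu$, such that $\psi(\omega(\theta))=\phi(\theta)$, where $\psi(\omega)=\sum_l\Omega_l^{-1}$.

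The parameters admitting a second decomposition of size at most $\nu$ form a semialgebraic set. If the proposition fails, this set has interior. Only finitely many lists $(G_l')$ are possible. Semialgebraic families have semialgebraic selections, and these are $C^2$ off a set of lower dimension (van den Dries, 1998, Chapters 6 and 7). We would thus obtain a rival that is nowhere a reordering of $\theta$. We show that this is impossible.

For any rival, $D\psi\,D\omega=D\phi$ is injective. Hence $\nu'=\nu$, the map $\omega$ is a local diffeomorphism, and $D\psi$ is injective with image $T$. So $\phi$ and $\psi$ locally parametrize the same manifold.

Define $\Sigma'_l=\Omega_l^{-1}$ and $v'_{l,i}$ as before. By (a), there are unique $K'\times K$ matrices $R_i$, of class $C^2$ in $\theta$, with
$$v'_{l,i}=\sum_k(R_i)_{lk}v_{k,i},\qquad\text{that is,}\qquad\Sigma'_le_i=\sum_k(R_i)_{lk}\Sigma_ke_i.\tag{4}$$
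Summing over $l$ shows that each column of $R_i$ sums to one.

The derivative of the vector field $v_{k,i}$ along $v_{k',j}$ is zero for $k\ne k'$. For $k=k'$ it is
$$1_{\{i=j\}}v_{k,i}+\Sigma_{k,ij}(e_ie_j^{\mathsf T}+e_je_i^{\mathsf T}).$$
The same holds for the primed fields. Differentiate (4) along $v'_{l',j}$, reduce modulo $T$, and use (b). With $\Phi_{ij}=\operatorname{diag}_k(\Sigma_{k,ij})$ and $\Phi'_{ij}=\operatorname{diag}_l(\Sigma'_{l,ij})$, this gives
$$R_i\Phi_{ij}R_j^{\mathsf T}=\Phi'_{ij}\qquad\text{for all }i,j.\tag{5}$$

*Step 3: the case $K'=K$.* The $v'_{l,i}$, $l\le K$, are independent, so $R_i$ is invertible. For $i\ne j$, equation (5) yields
$$\Phi'_{ij}(\Phi'_{jj})^{-1}\Phi'_{ji}(\Phi'_{ii})^{-1}=R_i\operatorname{diag}_k(\rho_{k,ij})R_i^{-1}.$$
The left side is diagonal. By (c), $R_i$ has exactly one non-zero entry in each row and column. Its column sums make it a permutation matrix, and (5) then forces $R_i=R_j$. Thus $\omega(\theta)$ is a reordering of $\theta$.

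*Step 4: arbitrary $K'$.* Fix $l$, write $c_{ki}=(R_i)_{lk}$, and put $\Lambda_k=\operatorname{diag}_i(2c_{ki}-1)$. By (4), symmetry and (5),
$$\Sigma'_{l,ij}=\sum_kc_{ki}\Sigma_{k,ij}=\sum_kc_{kj}\Sigma_{k,ij}=\sum_kc_{ki}c_{kj}\Sigma_{k,ij}.$$
Therefore $\sum_k\Lambda_k\Sigma_k\Lambda_k=\Gamma$. Shrink the domain to a connected open set on which each diagonal entry of each $\Lambda_k$ is either always zero or never zero.

Suppose that some entry is always zero. Then $\phi$ factors smoothly through $\tilde\theta\mapsto\sum_k\Pi_k\tilde\Theta_k^{-1}\Pi_k$, where $\tilde\theta\in\prod_k\mathcal L(G_k)$ and the $\Pi_k$ are fixed coordinate projections, not all the identity. This map ignores a rescaling and has rank less than $\nu$, a contradiction.

Hence $(\Lambda_k^{-1}\Theta_k\Lambda_k^{-1})_k$ is a rival with $K$ terms, and by Step 3 it is a reordering of $\theta$. Scaling preserves $\rho_{k,ij}$, so the reordering is trivial, and (c) gives $\Lambda_k=\pm I$. We conclude that $\Sigma'_l=\sum_{k\in I_l}\Sigma_k$ for a fixed partition $(I_l)$ of $\{1,\dots,K\}$.

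Suppose $|I_l|\ge2$. By (3), the matrix $\mathbf 1\mathbf 1^{\mathsf T}+(|I_l|-1)I$ is a limit of such sums, and its inverse has no zero off-diagonal entry. So no off-diagonal entry of $\Omega_l$ vanishes on an open set. Then $G'_l$ is complete and $T=\mathbb S$, contradicting (b). All the $I_l$ are therefore singletons. ∎

### Proof of Proposition 2

The true list is feasible. Any solution thus has size at most $\nu$, and its sum of inverses is within $2\lambda_n$ of $\Gamma$. The lists of size at most $\nu$ that obey the $\kappa$-bounds form a compact set. By uniqueness, solutions approach the reorderings of $\theta$ uniformly as $\lambda_0\to0$.

Near $\theta$, all non-zero entries keep their signs, and the size bound forbids further edges. The solution therefore lies in $\prod_k\mathcal L(G_k)$. There, injectivity of $D\phi(\theta)$ gives a locally Lipschitz inverse. ∎

## Appendix II

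We first choose constants depending on $\varepsilon$ and $\mu$, then take $\eta$ small, and finally take $p$ large. By C3, a small $\eta$ makes every $d_k$ large. Write $N_k(v)$ for the neighbourhood of $v$ in $G_k$.

Counting paths of length two and using C2 gives $d_{\max}:=\max_kd_k\le2\sqrt{\mu p}$. By C1, the number of adjacent ordered pairs in $X\times Y$ satisfies
$$e_k(X,Y)\le d_k|X||Y|/p+\eta d_k\sqrt{|X||Y|}.\tag{6}$$
Taking $X=Y$ to be a component with at most $p/2$ nodes gives a contradiction, so $G_k$ is connected.

**Lemma 1.** *Fix $\xi\in(0,1/2)$ and positive probabilities $\pi_z$ on a finite set of labels. Label the nodes independently, and let $V^z$ be the class with label $z$. Let $\mathcal B$ be the event that $|N_k(v)\cap V^z|=(1\pm\xi)\pi_zd_k$ for all $k,v,z$. For small $\eta$, we have $P(\mathcal B)>0$, and $|V^z|=(1\pm2\xi)\pi_zp$ on $\mathcal B$. Moreover, $P(\mathcal E\mid\mathcal B)\le2^jP(\mathcal E)$ for any event $\mathcal E$ determined by the labels of $j$ nodes.*

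*Proof.* We use the Lovász local lemma in the following form (Haeupler et al., 2011). Suppose that each bad event has a weight $x\in(0,1)$ and probability at most $x\prod(1-x')$, the product being over the other bad events sharing a variable with it. Then all bad events are avoided with positive probability. Conditioning on this multiplies the probability of any event by at most $\prod(1-x')^{-1}$, taken over the bad events sharing a variable with that event.

For each distinct graph, of average degree $d$, and each node $v$, take as bad event the failure of the stated bounds at $v$. By Hoeffding's inequality its probability is at most $e^{-2cd}$, where $c=c(\pi,\xi)>0$. Give it weight $e^{-cd}$.

The events involving a given label have total weight at most $\sum 2de^{-cd}$, summed over the $\ell$ graphs. By C3 this is arbitrarily small for small $\eta$. Their product of factors $1-x'$ is then at least $\max(e^{-c/2},1/2)$. Each bad event involves at most $2d$ labels, so the local lemma applies and gives both probability statements. The class sizes follow from $\sum_v|N_k(v)\cap V^z|=\sum_{u\in V^z}|N_k(u)|$. ∎

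For a fixed integer $m$, put $D_k=d_k/m$ and $D_{\max}=d_{\max}/m$. Call a set $C$ a *block* if
$$|C|=(1\pm0.05)p/m,\qquad |N_k(v)\cap C|=(1\pm0.05)D_k\quad\text{for all }k\text{ and all nodes }v.$$
Call $X\subset C$ *$k$-admissible* if $|X|\le3D_k$ and each $x\in X$ has at least three $G_k$-neighbours in $C\setminus X$. By C2, every set $N_k(v)\cap C$ is $k$-admissible. Let $\Sigma_{k,C}$ denote the inverse of a generic element of $\mathcal L(G_k[C])$.

**Lemma 2.** *Let $C$ be a block and $X,Y\subset C$. Then $G_k[C]$ is connected, and:*

*(a) if $X$ is $k$-admissible and $|Y|\ge4D_k$, the submatrix $(\Sigma_{k,C})_{YX}$ has rank $|X|$;*

*(b) if $|Y|\le\min(|X|,D_k/2)$, it has rank $|Y|$.*

*Proof.* By the undirected trek separation theorem (Sullivant et al., 2010), the generic rank equals the least size of a set $Z$ meeting every path from $X$ to $Y$ in $G_k[C]$. The three sets need not be disjoint.

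Write $D=D_k$ and let $|Z|\le3D$. Let $W$ be a non-empty union of components of $G_k[C]-Z$ with $|W|\le|C|/2$. Then $|W\cup Z|\le0.55p/m$, and (6) gives
$$0.95D|W|\le e_k(W,W\cup Z)\le0.55D|W|+\eta mD\sqrt{|W||W\cup Z|}.$$
Thus $|W|\le(2.5\eta m)^2|W\cup Z|$, whence $|W\cup Z|\le3.1D$. Four nodes of $W$ would have at least $3.8D-6\mu>3.1D$ neighbours in $W\cup Z$. So $|W|\le3$.

It follows that $G_k[C]-Z$ consists of one large component and a remainder $W$ of at most three nodes.

For (a), suppose that $Z$ separates $X$ from $Y$ and $|Z|<|X|$. The set $Y$ meets the large component, so $X\subset Z\cup W$. Some $x\in X$ lies in $W$, and all its neighbours in $C$ lie in $Z\cup W$. Admissibility gives $|X|+3\le|Z|+3$, a contradiction.

If $|Z|\le D/2$, the minimum degree forces $W=\emptyset$, so $G_k[C]-Z$ is connected. This proves (b) and the first assertion. ∎

**Lemma 3.** *Let $C,C'$ be disjoint blocks. For any collection of groups, consider the map*
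$$(M_k)_k\mapsto\sum_k\Sigma_{k,C}M_k\Sigma_{k,C'},$$
*where $M_k$ ranges over the $C\times C'$ matrices whose row $v$ is supported in a given set $X_{k,v}$. Generically:*

*(a) the map is injective if every $X_{k,v}$ is $k$-admissible and $\sum_k|X_{k,v}|\le|C'|-4D_{\max}$ for all $v$;*

*(b) it attains arbitrary values on any given set of positions with at most $n$ positions per row, if $X_{k,v}=N_k(v)\cap C'$ and $\sum_k|X_{k,v}|\ge n+20D_{\max}$ for all $v$.*

*Proof.* Both claims are rank conditions, so we may set $\Sigma_{k,C}=I$. The map then splits into rows. It suffices to treat each row $v$ at a separate choice of the $\Sigma_{k,C'}$.

Suppose that $Y_k\subset C'$ are disjoint and that $(\Sigma_{k,C'})_{Y_kX_{k,v}}$ has rank $|Y_k|$. Scale group $k$ by $1$ on $Y_k$ and by $t$ elsewhere, undo the scaling of the columns, and let $t\to0$. The limit is block diagonal. Hence the vectors $\Sigma_{k,C'}e_j$, for all $k$ and $j\in X_{k,v}$, generically have rank $\sum_k|Y_k|$ when restricted to $\bigcup_kY_k$.

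For (a), choose the $Y_k$ successively, with $|Y_k|=|X_{k,v}|$. At least $4D_{\max}$ nodes remain unused at each stage, so Lemma 2(a) applies.

For (b), do the same within the prescribed positions of row $v$, until fewer than $4D_{\max}$ of them remain. The unused groups have $\sum|X_{k,v}|\ge20D_{\max}$, and hence $\sum\lfloor D_k/2\rfloor\ge4D_{\max}$. Lemma 2(b) lets them cover the remaining positions. ∎

### Proof of Theorem 1(i)

Fix a node $i$. By Proposition 1, it suffices to show that $D\phi_{-i}$ attains rank $\nu-K$.

We divide most nodes into blocks and reserve a small fraction as *probes*, each owned by one group. Entries between blocks will determine the parameters between blocks. The rows of a group's own probes will determine its parameters inside blocks.

*Step 1: blocks and probes.* Put
$$r=2\mu+3,\quad s=\lceil16/\varepsilon\rceil,\quad\delta=\frac1{100rs},\quad m=\frac{100}{\delta},\quad\xi=\frac{\delta}{10}.$$
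Apply Lemma 1 with labels $(a,z)$, where $1\le a\le m$ and $0\le z\le s$. Give probability $\delta/m$ to each $(a,0)$ and $(1-\delta)/(ms)$ to each other label.

Let $H^a$ be the class $(a,0)$. Call the other classes $Z^{a,z}$ *zones*, and put $C^a=\bigcup_{z\ge1}Z^{a,z}$. Move $i$ into $H^1$, and write $H=\bigcup_aH^a$ and $A=\bigcup_aC^a$. The $C^a$ are blocks, and for all $k,v,a$ and $z\ge1$,
$$\begin{gathered}|N_k(v)\cap C^a|\le D_k,\quad |N_k(v)\cap H^a|\le2\delta D_k,\quad |N_k(v)\cap Z^{a,z}|\ge0.9D_k/s,\\ |C^a|\ge(1-2\delta)p/m,\qquad0.9\delta p/m\le|H^a|\le2\delta p/m.\end{gathered}\tag{7}$$

We need the following matching property.

**(M)** For any $k$, any zone $Z$ and any $W\subset H$ with $|W|\le2\delta p/m$, there are disjoint $r$-element sets $U_h\subset N_k(h)\cap Z$, one for each $h\in W$.

Indeed, if a non-empty $W'\subset W$ had fewer than $r|W'|$ neighbours in $Z$, then (6) and (7) would give $0.9/s\le2r\delta+\eta m\sqrt r$. This is false for small $\eta$, so Hall's theorem gives (M).

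Next choose, uniformly at random, disjoint sets $H'_k\subset H\setminus\{i\}$ with $\lfloor\delta D_k/2\rfloor$ nodes in each $H^a$. There is room because $\sum_kd_k\le p$, and we have $|H'_k|\ge45D_k$. With $j=\lceil10D_k\rceil$,
$$P\big(|N_k(v)\cap H'_k|\ge j\big)\le\binom{|N_k(v)|}{j}\Big(\frac{d_k}p\Big)^j\le\Big(\frac{md_k}p\Big)^j\le p^{-3}.$$
We can therefore fix a choice with $|N_k(v)\cap H'_k|\le10D_k$ for all $k,v$. Extend these sets to a partition $H_1,\dots,H_K$ of $H\setminus\{i\}$. Group $k$ owns the probes in $H_k$. Put $V_k=A\cup H_k$ and $J_k=H\setminus H_k$.

Finally, split the groups into $s$ batches, each of total degree at most $2p/s$. For $k$ in batch $z$ and $h\in J_k\cap H^a$, use (M) to choose $r$-element sets
$$U_{k,h}\subset N_k(h)\cap Z^{a,z},$$
disjoint as $h$ varies. Let $B_k$ be a $V_k\times J_k$ matrix whose column $b_{k,h}$ is generic with support $U_{k,h}$.

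*Step 2: removing the probes that a group does not own.* Drop the index $k$. On $V\cup J$, parametrize
$$\Theta=\begin{pmatrix}I&0\\0&\Lambda^{-1}\end{pmatrix}\begin{pmatrix}P&B_0\\B_0^{\mathsf T}&I+Y\end{pmatrix}\begin{pmatrix}I&0\\0&\Lambda^{-1}\end{pmatrix}.$$
Here $\Lambda$ is diagonal, $Y$ is symmetric with zero diagonal, and $P,B_0,Y$ respect $G$. The $VV$ block of $\Theta^{-1}$ is $\Psi=(P-B_0(I+Y)^{-1}B_0^{\mathsf T})^{-1}$. The $VJ$ block is $-\Psi B_0(I+Y)^{-1}\Lambda$, and the $JJ$ block is quadratic in $\Lambda$.

Differentiate at $(P,B_0,Y,\Lambda)=(P,tB,0,\sigma I)$ in the direction
$$\big(-\dot P,\ \dot B/t,\ -\dot Y/t^2,\ -\operatorname{diag}(c)/t\big).$$
Let $\sigma\to0$ and then $t\to0$. The derivative of $\Theta^{-1}$ tends to the symmetric matrix
$$\begin{pmatrix}P^{-1}\tilde MP^{-1}&P^{-1}B\operatorname{diag}(c)\\ \ast&0\end{pmatrix},\qquad\tilde M=\dot P+\dot BB^{\mathsf T}+B\dot B^{\mathsf T}+B\dot YB^{\mathsf T}.\tag{8}$$
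Setting $c_i=0$ in each group leaves $\nu-K$ variables in total. It suffices to show that the sum of the maps (8) over the groups is injective after row and column $i$ are deleted.

We first check that $(\dot P,\dot B,\dot Y)\mapsto\tilde M$ is injective. Suppose $\tilde M=0$, and write $x_h$ for the columns of $\dot B$. For $u\in U_h$ and $j\in V\setminus\{u\}$ not adjacent to $u$,
$$0=b_h(u)x_h(j)+\sum_{h'}b_{h'}(j)\big[x_{h'}(u)+\dot Y_{hh'}b_h(u)\big].\tag{9}$$
At most one $h'$ contributes, namely the one with $j\in U_{h'}$.

If $j\notin U_h$, then C2 lets us choose $u\in U_h$ adjacent neither to $j$ nor to this $h'$. Then (9) reads $x_h(j)+\dot Y_{hh'}b_{h'}(j)=0$, the second term being absent when there is no such $h'$. Taking $j\in U_{h'}\setminus N(h)$, which is possible by C2, gives $\dot Y_{hh'}=0$. Hence $x_h$ vanishes outside $U_h$.

If $j\in U_h$, then (9) says that $x_h/b_h$ takes opposite values at non-adjacent nodes of $U_h$. The graph $G[U_h]$ has $2\mu+3$ nodes and maximum degree at most $\mu$, so each node belongs to an independent triple. Thus $x_h=0$, and finally $\dot P=0$.

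Now let $F_k$ be the graph obtained from $G_k[V_k]$ by joining, for each $h\in J_k$, the nodes of $U_{k,h}$ to those of $N_k(h)\cap V_k$ and of every $U_{k,h'}$ with $h'\in N_k(h)\cap J_k$. Then $\tilde M_k\in\mathcal L(F_k)$. It suffices to prove injectivity when $\tilde M_k$ ranges over all of $\mathcal L(F_k)$.

*Step 3: the neighbourhoods in $F_k$.* For $v\in A$, put $N_k^+(v)=N_k(v)\cup N_k(h)$ if $v\in U_{k,h}$, and $N_k^+(v)=N_k(v)$ if $v$ is in no such set. Every $F_k$-neighbour of $v$ lies in $N_k^+(v)$ or in some $U_{k,h'}$ with $h'\in N_k^+(v)$.

Let $X_{k,v}$ be the set of $F_k$-neighbours of $v$ in a given block $C$. By (7), at most $4r\delta D_k$ of them are of the second kind. Hence $|X_{k,v}|\le3D_k$, and each of its nodes has at most $2\mu+4r\delta D_k$ $G_k$-neighbours in it. So $X_{k,v}$ is $k$-admissible.

The node $v$ lies in one zone, so it belongs to sets $U_{k,h}$ only for groups $k$ of one batch. Therefore
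$$\sum_k|X_{k,v}|\le\frac pm\Big[(1+4r\delta)(1-\varepsilon)+\frac2s\Big]\le\Big(1-\frac{3\varepsilon}4\Big)\frac pm\le|C|-4D_{\max}.\tag{10}$$

*Step 4: amplifying the probes that a group owns.* On $A\cup H_k$ take
$$P_k=\begin{pmatrix}Q_k&tR_k\\tR_k^{\mathsf T}&tI\end{pmatrix},\qquad\tilde M_k=\begin{pmatrix}M_k&t\dot R_k\\t\dot R_k^{\mathsf T}&t^2M'_k\end{pmatrix}.$$
Here $Q_k$ is block diagonal, with generic blocks in $\mathcal L(G_k[C^a])$. For $h\in H_k\cap H^a$, the column $g_h$ of $R_k$ is generic with support $N_k(h)\cap(A\setminus C^a)$. Write $y_h$ for the columns of $\dot R_k$, and for the rest of this proof put $\Sigma_k=Q_k^{-1}$.

We have
$$P_k^{-1}=\begin{pmatrix}I\\-R_k^{\mathsf T}\end{pmatrix}(Q_k-tR_kR_k^{\mathsf T})^{-1}\begin{pmatrix}I&-R_k\end{pmatrix}+\frac1t\begin{pmatrix}0&0\\0&I\end{pmatrix}.$$
Since $B_k$ is supported on the rows $A$, the map (8) has a finite limit as $t\to0$. Any element of the kernel of the sum of these limits satisfies
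$$\sum_k\Sigma_kM_k\Sigma_k=0,\tag{11}$$
$$\Sigma_k(y_h-M_k\Sigma_kg_h)+\sum_{l\ne k}c_{l,h}\Sigma_lb_{l,h}=0\qquad(h\in H_k),\tag{12}$$
$$M'_k+R_k^{\mathsf T}\Sigma_kM_k\Sigma_kR_k-R_k^{\mathsf T}\Sigma_k\dot R_k-\dot R_k^{\mathsf T}\Sigma_kR_k=0.\tag{13}$$
These are the entries in $A\times A$, $A\times\{h\}$ and $H_k\times H_k$, none of which involves node $i$.

*Step 5: solving (11)–(13).* We use finitely many rank conditions on $(Q_k,R_k,B_k)_k$. Each holds at some point, so generically they all hold together.

By (10), (11) and Lemma 3(a), every $M_k$ is block diagonal.

Next let $h\in H_k\cap H^a$, and restrict (12) to $C=C^a$, where $g_h$ vanishes. The first term lies in a fixed space of dimension at most $2D_k$, since $h$ has at most that many $F_k$-neighbours in $C$. Each vector $\Sigma_{l,C}b_{l,h}$ generically has no zero entry, because $G_l[C]$ is connected. The substitution $(\Sigma,b)\mapsto(\Lambda\Sigma\Lambda,\Lambda^{-1}b)$ turns it into any vector without zero entries, separately for each $l$.

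By C3 we have $K\le\eta p/\log2$, so $K+2D_k\le|C|$. These $K-1$ vectors are therefore generically independent modulo the fixed space. All the $c_{l,h}$ vanish, and (12) becomes
$$y_h=M_k\Sigma_kg_h\qquad(h\in H_k).\tag{14}$$

Now fix $k$ and $v\in C=C^a$. For $h\in H'_k\setminus(H^a\cup N_k^+(v))$ we have $y_h(v)=g_h(v)=0$. So row $v$ of $M_k$ and row $v$ of $Q_k$ are both orthogonal to $\Sigma_kg_h$. With $\alpha_v=M_{k,vv}/Q_{k,vv}$, row $v$ of $M_k-\alpha_vQ_k$ is supported on $X_{k,v}\subset C$ and is orthogonal to all these vectors.

There are at least $(45-1-20)D_k$ such probes. By (M), any $\lceil4D_k\rceil$ of them can be matched to distinct neighbours in $C$. Specialize their $g_h$ to the corresponding coordinate vectors. Lemma 2(a) then shows that the restrictions of the $\Sigma_kg_h$ to $X_{k,v}$ span $\mathbb R^{X_{k,v}}$, and so they do generically.

Thus row $v$ of $M_k$ equals $\alpha_v$ times row $v$ of $Q_k$. By symmetry and the connectedness of $G_k[C]$, the factor is constant on $C$. Call it $\alpha_{k,C}$.

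The diagonal block of (11) now reads $\sum_k\alpha_{k,C}\Sigma_{k,C}=0$. Since $K\le|C|$, the first columns of these matrices are generically independent. Hence $M_k=0$. Then (14) gives $\dot R_k=0$, and (13) gives $M_k'=0$.

The limiting map is injective, so $D\phi_{-i}$ attains rank $\nu-K$. ∎

### Proof of Theorem 1(ii)

Discard group $k$. It suffices to find one parameter value at which the remaining tangent spaces span $\mathbb S$. The statement then holds generically, and the assertion about perturbations follows from the submersion theorem.

Put $m=\lceil400/\varepsilon\rceil$, $\xi=\varepsilon/100$ and $t_*=\lceil3\log p/\log(m/4)\rceil$. Draw $t_*$ independent partitions into $m$ blocks, each from the uniform labelling conditioned on the event $\mathcal B$ of Lemma 1. Define
$$n_1=(1+2\xi)p/m,\qquad n_t=6p(2/m)^t+20\log p\quad(t\ge2).$$

We claim that, with positive probability, every pair of nodes is separated by some partition, and every cell of the common refinement of the first $t$ partitions has at most $n_t$ nodes.

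By Lemma 1, the first property fails with probability at most $p^2(4/m)^{t_*}\le1/p$. The second holds for $t=1$ by the same lemma. For $t\ge2$, a given string of $t$ labels is carried by at least $j=\lceil n_t\rceil$ nodes with probability at most
$$\binom pj(2/m)^{jt}\le2^{-j}\le p^{-13}.$$
There are at most $2mp^6$ strings in all, which proves the claim. Fix such partitions.

Choose disjoint batches of groups, adding groups to batch $t$ until its total degree first reaches $(mn_t+20d_{\max})/(1-\xi)$. The total degree required is at most
$$\frac{1+2\xi+24/(m-2)}{1-\xi}\,p+O(\sqrt p\log p)\le(1+\varepsilon/4)p.$$
The batches therefore exist, and at least one group is left over. In batch $t$, take generic precision matrices that are block diagonal for partition $t$.

We show by induction that the tangent spaces of the first $t$ batches together contain $e_ue_v^{\mathsf T}+e_ve_u^{\mathsf T}$ whenever one of the first $t$ partitions separates $u$ and $v$.

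Let $C,C'$ be distinct blocks of partition $t$. The span of the tangent spaces of batch $t$ contains the image of the map in Lemma 3, placed in positions $C\times C'$ and transposed in $C'\times C$. In any row $u\in C$, the positions in $C'$ not yet covered form one cell of the $t$-th refinement. Lemma 3(b), with $n=n_t$, gives arbitrary values at all these positions. Subtracting the positions already covered completes the induction.

All off-diagonal positions are thus covered. A leftover group with precision matrix $I$ supplies the diagonal. ∎

### Proof of Corollary 1

In the second case it suffices to treat a subfamily with $1+\varepsilon\le\sum_kq_k\le3$. In both cases we may thus assume $K\le p$.

Take $\mu=\lceil3/\gamma\rceil$. The probability that $G_k$ violates C2 is at most $p^2(pq_k^2)^\mu\le p^{-4}$.

Take $\eta$ from Theorem 1, applied with $\varepsilon/2$ and this $\mu$. For any fixed $\eta'\in(0,1)$, the scalar and matrix Bernstein inequalities (Tropp, 2012) show that all degrees of $G_k$, and its adjacency matrix in operator norm, lie within $\eta'pq_k$ of their expectations. The exceptional probability is at most $4p\exp(-c\eta'^2pq_k)$, with $c$ an absolute constant.

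Choose $\eta'$ small and then $c_0$ large. A union bound over $k$ gives C1–C3 and the required bound on $\sum_kd_k$, with probability tending to one. Only the marginal laws of the graphs were used. ∎
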